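# TROPICAL RANK AND THE REGRET OF ROBUST LEARNING FOR ADAPTIVE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study learning to route when traffic changes during the trip. On each of $H$ legs, the algorithm picks from a menu of options with known posted costs. An adversary then chooses, from an unknown set, the distribution of a bounded extra cost and of the next menu. The algorithm knows only that the worst-case-optimal cost-to-go is bounded and lies, up to an additive constant, in a class $\mathcal F$. Regret is measured against that cost-to-go. With singleton sets, this is episodic reinforcement learning under $Q^*$-realizability.

For every finite class and all large $T$, we determine the minimax regret over $T$ trips up to a factor $O(H^{3/2}\sqrt{\log(|\mathcal F|T)})$. Apart from trivial classes, it is $\Delta T$, where $\Delta$ is the margin at which the *tropical rank* of $\mathcal F$ crosses $\Delta^2T$. The upper bound extends to infinite classes through covering numbers. It needs no Bellman completeness, no structure on the transitions and no bound on the menu size. For smooth $k$-parameter classes it gives the exponent $(k+2)/(k+4)$, which is optimal under adversarial traffic. For acyclic stochastic first-in-first-out networks with a discrete clock, one destination and adversarial requests, we show that $3/4$ is the optimal exponent among bounds polynomial in the network size. The results are statistical: the algorithm is not computationally efficient.

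## 1 INTRODUCTION

A navigation service learns about congestion from the cars that it routes. The paper *Robust Learning for Congestion-Aware Routing* (henceforth RLCR) shows that this is possible even when an adversary sets the flows before each request. If each edge has a nondecreasing Lipschitz congestion function, its algorithm has regret $\tilde O(|E|T^{2/3})$.

In that model, traffic stands still while the car drives. On real roads, the congestion met on an edge depends on what happened earlier in the trip, and the service can reroute at every junction. The quantity to be learned is then the *cost-to-go*, the cost of finishing the trip from the current situation. It may be far from Lipschitz, since a short delay can put a car behind a long queue. The service may still know something about its shape: that leaving later never means arriving earlier, or that a few parameters describe it.

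Which knowledge of this kind is enough for robust learning? Even without an adversary, this is a basic question in reinforcement learning. Knowing a small class that contains the optimal cost-to-go is not sufficient in general, and most positive results add assumptions on the transitions.

In this paper, we answer the question for finite classes, up to polynomial factors in the trip length and the logarithm of the class size. The answer is the rank of the class in the $(\min,+)$ algebra, the algebra of shortest paths.

### 1.1 MODEL

Let $Z$ be a set of *options*. An option is a possible next move together with everything observed about it, such as the edge, the current flows, the clock and the destination. A *menu* $A$ is a finite nonempty set of pairs $(z,\tau)$, where $z\in Z$ and $\tau\in[0,1]$ is a *posted cost*, such as a free-flow travel time or a toll.

There are $T\ge2$ trips, with $T$ known, and each has $H$ legs. An adversary starts a trip by choosing a menu $A_1$, which is the routing request. Leg $h=1,\dots,H$ proceeds as follows.

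1. The algorithm selects $(z_h,\tau_h)\in A_h$.
2. The adversary, who sees the whole history, selects a distribution from a fixed but unknown nonempty set $\mathcal P_h(z_h)$.
3. A cost $c_h\in[-2,2]$ and the next menu $A_{h+1}$ are drawn from this distribution and shown to the algorithm.

The trip costs $C=\sum_h(\tau_h+c_h)$. The worst-case-optimal cost-to-go is given by $V_{H+1}=0$ and

$$Q_h(z)=\sup_{P\in\mathcal P_h(z)}\mathbb E_{(c,A')\sim P}\big[c+V_{h+1}(A')\big],\qquad V_h(A)=\min_{(z,\tau)\in A}\big(\tau+Q_h(z)\big).$$

With superscripts indexing trips, the *regret* is

$$R_T=\sum_{t=1}^T\mathbb E\big[C^t-V_1(A_1^t)\big].$$

We call an instance *stochastic* if every $\mathcal P_h(z)$ is a singleton. Taking options to be state–action pairs and posted costs to be zero gives an ordinary episodic Markov decision process (MDP). Its initial states are adversarial, and $R_T$ is the usual regret against the optimal policy.

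The algorithm is given a nonempty class $\mathcal F$ of functions $Z\to[0,1]$. Write $\mathcal F+\mathbb R=\{f+s:f\in\mathcal F,\ s\in\mathbb R\}$. An instance is *realizable* if, for every $h$,

$$Q_h\in\mathcal F+\mathbb R\qquad\text{and}\qquad 0\le Q_h\le2.$$

Let $N(\Delta)$ be the least number of sup-norm balls of radius $\Delta$ that cover $\mathcal F$, so $N(\Delta)\le|\mathcal F|$. All functions are assumed measurable, and $x_+=\max(x,0)$.

### 1.2 OUR CONTRIBUTION

**Definition.** For $\Delta>0$, the *tropical rank of $\mathcal F$ at margin $\Delta$*, written $\mathrm{rk}(\Delta)$, is the supremum of all $d$ for which there are $u_1,\dots,u_d\in\mathcal F+\mathbb R$ and $z_1,\dots,z_d\in Z$ with

$$u_i(z_i)+\Delta\le u_j(z_i)\qquad\text{for all }i\ne j.\tag{1}$$

The *critical margin* is $\Delta_T=\sup\{\Delta\in(0,1]:\mathrm{rk}(\Delta)\ge\Delta^2T\}$.

Condition (1) says that each function undercuts all the others somewhere. The rank is nonincreasing in $\Delta$ and at least $1$, so $\Delta_T\ge T^{-1/2}$. For finite $\mathcal F$ and $Z$, its limit as $\Delta\to0$ is the usual tropical rank of the matrix $(f(z))$ (Butkovič & Hevery, 1985; Develin et al., 2005).

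Our main theorem says that the critical margin is the regret per trip.

**Theorem 1.1.** *Fix a class $\mathcal F$.*

*(a) For every $H$, there is a deterministic algorithm whose regret on every realizable instance is*

$$R_T=O\Big(\Delta_TT\cdot H^{3/2}\sqrt{\log\big(N(\Delta_T)\,T\big)}\Big).$$

*(b) Suppose that $\mathrm{rk}(T^{-1/2})\ge2$. For every $H$ and every algorithm, possibly randomized, some realizable instance and adversary give $R_T\ge\Delta_TT/32$.*

*(c) Suppose in addition that $\mathcal F+\mathbb R$ is closed under pointwise minima of pairs. Then, for some $H\le\log_2T$, the bound in (b) holds on stochastic instances with a fixed request and at most two options per menu.*

The condition in (b) holds for all large $T$ unless the members of $\mathcal F$ differ only by constants, in which case there is nothing to learn. Part (a) follows from an explicit bound.

**Theorem 1.2.** *Let $\Delta\in(0,1]$ be such that $\mathrm{rk}(\Delta)$ and $N(\Delta)$ are finite. On every realizable instance, Algorithm 1 satisfies*

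$$R_T\le45\,H^{3/2}\sqrt{\mathrm{rk}(\Delta)\,T\,\ln\big(4N(\Delta)/\Delta\big)}+10\,H\Delta T.$$

The size of the network enters only through $\mathcal F$ and $H$. We give three applications.

**Corollary 1.3 (parametric classes).** *Let $\mathcal F=\{f_\theta\}$, where $\theta$ ranges over the unit ball of $\mathbb R^k$. Suppose that, for every $z$, the gradient $\nabla_\theta f_\theta(z)$ has norm at most $1$ and is $1$-Lipschitz in $\theta$. Then regret*

$$O\big(H^{3/2}\,T^{(k+2)/(k+4)}\sqrt{\log T}\big)$$

*is achievable on realizable instances. For the linear class $f_\theta(z)=(1+\langle\theta,z\rangle)/2$ on the unit ball, every algorithm has regret $\Omega(T^{(k+2)/(k+4)})$ on some realizable instance with adversarial traffic. Both implied constants are absolute.*

Thus one unknown slope already costs $T^{3/5}$ against adversarial traffic.

**Corollary 1.4 (classes closed under minima).** *If $\mathcal F+\mathbb R$ is closed under pointwise minima of pairs, then for every $\Delta\in(0,1]$, regret*

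$$O\big(H^{3/2}\log\big(2N(\Delta/4)/\Delta\big)\sqrt T+H\Delta T\big)$$

*is achievable on realizable instances.*

The third application is the classical model of time-dependent routing (Wellman et al., 1995). A *stochastic FIFO network* is an acyclic directed multigraph with one destination, reachable from every vertex, and a clock with ticks $1,\dots,S$, where $S\ge2$. A car that enters edge $e$ at tick $x$ leaves at a random tick $x'\ge x$, whose unknown law depends only on $(e,x)$. The first-in-first-out (FIFO) condition says that $\Pr[x'\ge y]$ is nondecreasing in $x$ for each $y$. A request is a source and a departure tick. A trip costs its arrival tick divided by $S$.

**Theorem 1.5 (FIFO networks).**

*(a) On stochastic FIFO networks with at most $m$ edges and at most $H$ edges per path, regret $O(H^{5/4}\sqrt m\,T^{3/4}(\log S)^{1/4})$ is achievable against adversarial requests.*

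*(b) Let $T$ be sufficiently large and $2\log_2T\le m\le T^{1/7}$. Every algorithm has regret $\Omega(\sqrt m\,T^{3/4}/\log T)$ on some such network with $H\le\log_2T$ and $S\le\sqrt T$, even if the requests are announced in advance.*

The critical margin alone would suggest the exponent $2/3$ for FIFO networks. Part (b) therefore shows that the covering factor in Theorem 1.1(a) cannot be removed.

### 1.3 RELATED WORK

**Comparison with reinforcement learning.** Realizability alone can require exponentially many episodes, both for general finite classes (Krishnamurthy et al., 2016) and for linear ones (Weisz et al., 2021). General positive results therefore involve the dynamics. They assume determinism (Wen & Van Roy, 2017), low Bellman rank (Jiang et al., 2017), or Bellman completeness together with an eluder or coverability condition (Jin et al., 2021; Xie et al., 2023). The decision–estimation coefficient (Foster et al., 2021a) is defined from a class of models. Tropical rank depends on the function class alone.

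The closest positive result we know is by Dong et al. (2019). They allow arbitrary stochastic transitions, given a known partition into $M$ cells on each of which $Q^*$ varies by at most $\varepsilon$. Their regret is $\tilde O(\sqrt{H^5MT}+\varepsilon HT)$. If such a partition works for a whole class, then $\mathrm{rk}(\Delta)\le M$ for $\Delta>\varepsilon$, but the rank can be much smaller. With $k$ linear features, partitioning gives the exponent $(k+1)/(k+2)$, which Corollary 1.3 improves. Monotone functions on $S$ ticks need $S$ cells, while their rank is at most $1+1/\Delta$.

**Comparison with other routing work.** RLCR and the contextual semi-bandit model of Qin & Zhang (2026) select a whole path under conditions that stay fixed during the trip. Their bounds use the additive structure of that setting, and our theorems do not subsume them. Awasthi et al. (2022) study congestion caused by earlier trips. Chatterjee & Sen (2021) obtain regret $\tilde\Theta(T^{2/3})$ for one decision between two arms with monotone means and i.i.d. contexts. Our benchmark is the value of a robust MDP (Iyengar, 2005), as in the planning problem of Flajolet et al. (2018).

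**Origins of the techniques.** Appel & Kosoy (2025) study regret against this type of benchmark for classes of robust models, and build an estimator from a market of bettors. Setting forecasts to neutralize bets goes back to defensive forecasting (Vovk et al., 2005). Our update is the Prod rule of Cesa-Bianchi et al. (2007), with the "feel-good" bias of Zhang (2022). Tropical rank resembles a one-sided, shift-invariant star number. Lemma A.1 parallels bounds on disagreement coefficients by star numbers (Hanneke & Yang, 2015; Foster et al., 2021b), and its proof is a weighted Turán argument. The new step is to let each hypothesis shift its own predictions, which turns this one-step inequality into a bound for whole trips.

## 2 DESCRIPTION OF THE ALGORITHM

We first explain why underestimating costs is not enough, and then define the estimates that we use.

### 2.1 INTUITION BEHIND THE ALGORITHM

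RLCR routes on lower confidence bounds. Without continuity, these can be useless. Suppose that one road is known to cost $1/2$. A second road costs $1$, but we know only that its cost is nondecreasing in the departure time. If each request departs earlier than all previous ones, the only valid lower bound for the second road is $0$. An optimistic algorithm takes that road every time.

We must therefore overrule some hypotheses that the data have not refuted. We keep a weight on each hypothesis and allow our estimate to exceed a small weighted share of the predictions. This raises two difficulties.

First, a different share is overruled at each option, so almost every hypothesis might be overruled somewhere. Tropical rank controls this. Many hypotheses overruled at unrelated options would form a configuration (1).

Second, estimates for one leg are checked against estimates for the next. If the correct hypothesis is overruled downstream, it will look wrong upstream and lose weight. To prevent this, each hypothesis computes the largest amount by which we exceed it on the next leg, and adds that amount to its predictions for the current leg. The correct hypothesis can then bet safely. Since tropical rank ignores additive constants, these shifts do not enlarge it, and the errors add over the legs.

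### 2.2 OUR COST ESTIMATION SCHEME

Fix $\Delta\le1/3$ and put $\zeta=3\Delta$. Consider the functions $f+s\in\mathcal F+\mathbb R$ with values in $[0,2]$. They have $s\in[-1,2]$. Group them by a covering ball that contains $f$ and by $\lfloor(s+1)/\Delta\rfloor$. This gives

$$\text{at most }4N(\Delta)/\Delta\text{ groups, each of sup-norm diameter at most }3\Delta.\tag{2}$$

Choose a representative from each group. A *hypothesis* is a tuple $q=(q_1,\dots,q_H)$ of representatives. The set $\mathcal Q$ of hypotheses satisfies

$$\ln|\mathcal Q|\le L:=H\ln\big(4N(\Delta)/\Delta\big).$$

On a realizable instance, some $q^*\in\mathcal Q$ has $\|q^*_h-Q_h\|_\infty\le\zeta$ for all $h$. Write $v_h^q(A)=\min_{(z,\tau)\in A}(\tau+q_h(z))$ and $v^q_{H+1}=0$.

Let $p$ be a distribution on $\mathcal Q$ with full support, and let $\rho>0$. Start from $a_{H+1}(q)=0$ and $\hat V_{H+1}=0$. For $h=H,\dots,1$, define the *bid* of $q$ by

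$$b_h^q(z)=q_h(z)+a_{h+1}(q)+2\zeta.\tag{3}$$

Our *estimate* $\hat Q_h(z)$ is the solution of

$$\sum_q p(q)\,\big(\hat Q_h(z)-b_h^q(z)\big)_+=\rho.\tag{4}$$

There is exactly one solution, because the left side is continuous in $\hat Q_h(z)$, vanishes up to the lowest bid, and then increases strictly to infinity. Finally, define the *shift* of $q$ and the estimated value of a menu by

$$a_h(q)=\sup_z\big(\hat Q_h(z)-q_h(z)\big),\qquad \hat V_h(A)=\min_{(z,\tau)\in A}\big(\tau+\hat Q_h(z)\big).\tag{5}$$

These definitions give, for every $q$, every $A$ and every $h\le H+1$,

$$\hat V_h(A)\le v_h^q(A)+a_h(q).\tag{6}$$

### 2.3 DEFINING THE ALGORITHM

The algorithm drives greedily on its estimates. A hypothesis whose bid is below the estimate bets that the outcome will also be below it. Hypotheses are also charged in proportion to the trip cost they predict, which favors the optimistic ones.

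---

**Algorithm 1** Routing with shifted bids.

Set $d=\mathrm{rk}(\Delta)$, $\rho=\sqrt{54L/(dT)}$ and $\kappa=1/(162H)$. If $\Delta>1/3$ or $\rho>1$, route arbitrarily. Otherwise, set $W(q)=1$ for all $q\in\mathcal Q$ and do the following on each trip.

1. Let $p$ be proportional to $W$, and compute (3)–(5).
2. For $h=1,\dots,H$:
   - Select $(z_h,\tau_h)\in A_h$ minimizing $\tau+\hat Q_h(z)$.
   - Set the *stakes* $w_h(q)=\big(\hat Q_h(z_h)-b_h^q(z_h)\big)_+$.
   - Observe $c_h$ and $A_{h+1}$, and set the *surprise* $\sigma_h=c_h+\hat V_{h+1}(A_{h+1})-\hat Q_h(z_h)$.
3. Multiply each $W(q)$ by $1+\kappa G(q)$, where
$$G(q)=-\rho\,v_1^q(A_1)-\sum_{h=1}^Hw_h(q)\,\sigma_h.$$

---

Appendix A contains the analysis, including the fact that the weights stay positive.

## 3 APPLICATIONS

In this section, we bound the tropical rank of three classes and deduce the stated rates.

We will use the following normalization. Given $u_i=f_i+s_i$ satisfying (1), subtract a common constant so that $\min_is_i=0$, and put $g_i=u_i(z_i)$. If $s_j=0$, then $s_i\le g_i\le u_j(z_i)\le1$ for every $i$. Hence

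$$0\le g_i\le1\qquad\text{and}\qquad0\le u_i\le2.\tag{7}$$

Condition (1) also forces the $z_i$ to be distinct. When a choice of $\Delta$ below exceeds $1$, the claimed bound follows from the trivial bound $R_T\le3HT$.

### 3.1 PARAMETRIC CLASSES

*Proof of Corollary 1.3.* Let $u_i=f_{\theta_i}+s_i$ satisfy (1), and let $\gamma_i$ be the gradient of $\theta\mapsto f_\theta(z_i)$ at $\theta_i$. Fix $i\ne j$ and put $x=\theta_j-\theta_i$. Smoothness and (1) give

$$\Delta+s_i-s_j\le\langle\gamma_i,x\rangle+\tfrac12\|x\|^2.$$

Adding the same inequality with $i$ and $j$ exchanged,

$$2\Delta\le\langle\gamma_i-\gamma_j+x,\,x\rangle\le\tfrac14\|\gamma_i-\gamma_j+2x\|^2.$$

So the points $\gamma_i-2\theta_i$ lie in a ball of radius $3$ and are $\sqrt{8\Delta}$-separated. Comparing volumes, for $\Delta\le1$,

$$\mathrm{rk}(\Delta)\le\big(1+6/\sqrt{8\Delta}\big)^k\le(10/\Delta)^{k/2}.$$

Also $N(\Delta)\le(3/\Delta)^k$. For $\Delta=10\,T^{-2/(k+4)}$ we get $\mathrm{rk}(\Delta)\le T^{k/(k+4)}$ and $\ln(4N(\Delta)/\Delta)\le2\ln T$. Theorem 1.2 gives the upper bound.

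For the linear class, take a maximal $2\sqrt\Delta$-separated set $\{z_i\}$ in the unit ball. It has at least $(4\Delta)^{-k/2}$ points. The functions $u_i(z)=\|z_i\|^2/4-\langle z_i,z\rangle/2$ belong to $\mathcal F+\mathbb R$, and

$$u_j(z_i)-u_i(z_i)=\|z_i-z_j\|^2/4\ge\Delta.$$

Hence $\mathrm{rk}(\Delta)\ge(4\Delta)^{-k/2}$ and $\Delta_T\ge T^{-2/(k+4)}/4$. Two antipodal unit vectors show that $\mathrm{rk}(1)\ge2$, so Theorem 1.1(b) applies. ∎

### 3.2 CLASSES CLOSED UNDER MINIMA

*Proof of Corollary 1.4.* Take $u_1,\dots,u_d$ satisfying (1) and (7). For each nonempty $I\subseteq\{1,\dots,d\}$, the function $\min_{i\in I}u_i$ lies in $\mathcal F+\mathbb R$ and has values in $[0,2]$. At $z_i$ it equals $g_i$ if $i\in I$, and is at least $g_i+\Delta$ otherwise. These $2^d-1$ functions therefore fall into different groups of (2) at scale $\Delta/4$. It follows that

$$\mathrm{rk}(\Delta)\le\log_2\big(17N(\Delta/4)/\Delta\big),$$

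and Theorem 1.2 completes the proof. ∎

### 3.3 FIFO NETWORKS

*Proof of Theorem 1.5(a).* Pad every trip to $H$ legs with a free loop at the destination. An option is a pair (edge, tick), posted costs are zero, and the trip cost is charged on the edge that enters the destination. Let $\mathcal F$ consist of all functions into $[0,1]$ that are nondecreasing in the tick on each edge. Minima preserve monotonicity, and so do expectations over FIFO transitions. By backward induction, $Q_h\in\mathcal F$ for all $h$.

Suppose that (1) holds, and that $z_i$ and $z_j$ lie on the same edge with $z_i$ earlier. Then

$$g_j=u_j(z_j)\ge u_j(z_i)\ge g_i+\Delta.$$

By (7), $\mathrm{rk}(\Delta)\le(m+1)(1+1/\Delta)$. After rounding down to multiples of $\Delta$, a monotone function is described by at most $1/\Delta$ thresholds. Thus $\ln N(\Delta)\le(m+1)\ln(S+1)/\Delta$. Theorem 1.2 gives

$$R_T=O\big(H^{3/2}m\sqrt{T\log S}/\Delta+H\Delta T\big).$$

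Take $\Delta^2=m\sqrt{H\log(S)/T}$. ∎

The matching lower bound is proved in Appendix C.

## 4 CONCLUSION

When traffic can change adversarially during a trip, tropical rank determines which finite classes of cost-to-go functions support learning. Since the lower bound already holds for $H=1$, a trip with many legs is harder than a single decision by at most a factor $O(H^{3/2}\sqrt{\log(|\mathcal F|T)})$ in the worst case.

Three questions remain open. First, Algorithm 1 enumerates exponentially many hypotheses and takes suprema over $Z$, and we do not know when its guarantee can be achieved efficiently. Second, the bounds of Theorem 1.1 differ by a covering factor, which is polynomial in $T$ for nonparametric classes. FIFO networks need this factor, but we have no criterion for when it is needed. Third, for classes that are not closed under minima, our general lower bound uses adversarial traffic. Stochastic instances of such classes, including linear ones, may be easier.

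## A PROOF OF THEOREM 1.2

A trip costs at most $3H$ and $V_1\ge0$, so $R_T\le3HT$. This proves the theorem if $\Delta>1/3$. It also does so if $\rho>1$, because then $45H\sqrt{dLT}\ge6HT$. From now on, $\zeta\le1$ and $\rho\le1$.

The first lemma is the only place where the rank is used. It turns a bound at each single option into a bound on a supremum over all options.

**Lemma A.1.** *Let $p$ be a distribution on finitely many functions $b_i\in\mathcal F+\mathbb R$. Let $\phi:Z\to\mathbb R$ be bounded, and suppose that $\sum_ip_i(\phi(z)-b_i(z))_+\le\rho$ for every $z$. Put $D_i=\sup_z(\phi(z)-b_i(z))$. Then*

$$\sum_ip_iD_i\le\Delta+2\rho\,\mathrm{rk}(\Delta).$$

*Proof.* We may assume that each supremum is attained, at a point $z_i$. Otherwise, restrict $Z$ to a finite set of near-maximizers, which cannot increase the rank, and pass to the limit.

Give index $i$ the weight $\mu_i=p_i(D_i-\Delta)_+$. Form a directed graph on the indices of positive weight, with an arc $j\to i$ whenever

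$$\phi(z_i)-b_j(z_i)>D_j-\Delta.$$

Every vertex has a loop. The in-neighbors of $i$ have total weight at most

$$\sum_jp_j\big(\phi(z_i)-b_j(z_i)\big)_+\le\rho.$$

For any nonempty vertex set $U$, we therefore have

$$\sum_{j\in U}\mu_j\sum_{i\in U:\,j\to i}\mu_i=\sum_{i\in U}\mu_i\sum_{j\in U:\,j\to i}\mu_j\le\rho\sum_{i\in U}\mu_i.$$

So the out-neighbors in $U$ of some $j\in U$ have total weight at most $\rho$. Starting from the whole vertex set, repeatedly select such a vertex and delete it along with its in-neighbors and out-neighbors. Each step deletes weight at most $2\rho$.

There is no arc between two distinct selected vertices $i$ and $j$. Hence

$$b_j(z_i)+D_j\ge\phi(z_i)+\Delta=b_i(z_i)+D_i+\Delta.$$

The selected functions $b_i+D_i$ thus satisfy (1), so there are at most $\mathrm{rk}(\Delta)$ steps. This gives $\sum_i\mu_i\le2\rho\,\mathrm{rk}(\Delta)$. The lemma follows from $D_i\le\Delta+(D_i-\Delta)_+$. ∎

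Next, we check that the bets are bounded.

**Lemma A.2.** *On every trip, $0\le w_h(q)\le5$, $|\sigma_h|\le9$ and $\kappa|G(q)|\le1/2$. In particular, all weights stay positive.*

*Proof.* By (4), the number $\hat Q_h(z)-\rho$ lies between the lowest and highest bids at $z$. By backward induction, all bids, estimates and shifts are therefore bounded.

The solution of (4) is nondecreasing in each bid, and it increases by $s$ when all bids increase by $s$. Since $b^q_h(z)\le b^q_h(z')+2$ for all $q,z,z'$, we get $\hat Q_h(z)\le\hat Q_h(z')+2$.

Fix $h$. Put $M=\sup_z\hat Q_{h+1}(z)$ if $h<H$, and $M=0$ if $h=H$. In both cases,

$$a_{h+1}(q)\in[M-2,M],\qquad\hat V_{h+1}(A)\in[M-2,M+1].$$

All bids for leg $h$ thus lie in $[M+2\zeta-2,\,M+2\zeta+2]$. It follows that $w_h(q)\le4+\rho\le5$ and $\hat Q_h(z)\in[M-2,M+5]$. Since $|c_h|\le2$, we get $|\sigma_h|\le9$. Finally, $0\le v_1^q\le3$ gives $|G(q)|\le3+45H\le48H$. ∎

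We can now show that the total weight falls in proportion to the cost that we pay. Put

$$B=H(\Delta+2\zeta+2d\rho).$$

**Lemma A.3.** *On every trip, $\sum_qp(q)G(q)\le-\rho\,(C-B)$.*

*Proof.* Each bid function $b_h^q$ lies in $\mathcal F+\mathbb R$, and

$$\sup_z\big(\hat Q_h(z)-b_h^q(z)\big)=a_h(q)-a_{h+1}(q)-2\zeta.$$

Apply Lemma A.1 with $\phi=\hat Q_h$ and sum over $h$. This yields $\sum_qp(q)a_1(q)\le B$.

By (4), $\sum_qp(q)w_h(q)=\rho$ for every $h$. The greedy choice gives $\hat V_h(A_h)=\tau_h+\hat Q_h(z_h)$, so the surprises telescope to $\sum_h\sigma_h=C-\hat V_1(A_1)$. Using (6),

$$\sum_qp(q)G(q)=-\rho\Big(C+\sum_qp(q)\big(v_1^q(A_1)-\hat V_1(A_1)\big)\Big)\le-\rho\Big(C-\sum_qp(q)a_1(q)\Big)\le-\rho(C-B).\qquad∎$$

In contrast, the weight of $q^*$ falls only in proportion to the optimal cost.

**Lemma A.4.** *On every trip, $\mathbb E\ln(1+\kappa G(q^*))\ge-\kappa\rho\,\big(\mathbb E V_1(A_1)+\zeta+\rho\big)$.*

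*Proof.* Write $w_h=w_h(q^*)$. Let $\mathbb E_h$ denote expectation conditional on everything before the draw of $(c_h,A_{h+1})$. This information determines the estimates, the shifts, $z_h$ and $w_h$. By (6) and the definition of $Q_h$,

$$\begin{aligned}
\mathbb E_h\big[c_h+\hat V_{h+1}(A_{h+1})\big]
&\le\mathbb E_h\big[c_h+V_{h+1}(A_{h+1})\big]+\zeta+a_{h+1}(q^*)\\
&\le Q_h(z_h)+\zeta+a_{h+1}(q^*)\\
&\le b_h^{q^*}(z_h).
\end{aligned}$$

Whenever $w_h>0$, this says that $\mathbb E_h\sigma_h\le-w_h$. Therefore

$$\mathbb E\,G(q^*)\ge-\rho\big(\mathbb EV_1(A_1)+\zeta\big)+\mathbb E\sum_hw_h^2.$$

Lemma A.2 and the Cauchy–Schwarz inequality give

$$G(q^*)^2\le18\rho^2+162H\sum_hw_h^2,\qquad\text{so}\qquad\kappa\,G(q^*)^2\le\rho^2+\sum_hw_h^2.$$

Now apply $\ln(1+x)\ge x-x^2$, which holds for $|x|\le1/2$. The terms $\sum_hw_h^2$ cancel. ∎

It remains to compare the two weights.

*Proof of Theorem 1.2.* After $T$ trips, $W(q^*)\le\sum_qW(q)$. Take logarithms and expectations. Lemma A.4 bounds the left side from below. Lemma A.3 and $\ln(1+x)\le x$ bound the right side from above. We obtain

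$$-\kappa\rho\sum_{t=1}^T\big(\mathbb EV_1(A_1^t)+\zeta+\rho\big)\le L-\kappa\rho\sum_{t=1}^T\big(\mathbb EC^t-B\big).$$

Rearranging,

$$R_T\le\frac{L}{\kappa\rho}+T(B+\zeta+\rho)\le\frac{162HL}{\rho}+3Hd\rho T+HT(\Delta+3\zeta).$$

For our choice of $\rho$, the first two terms sum to $6\sqrt{54}\,H\sqrt{dLT}\le45H\sqrt{dLT}$. Substituting $L=H\ln(4N(\Delta)/\Delta)$ and $\zeta=3\Delta$ proves the theorem. ∎

## B PROOF OF THEOREM 1.1

All our lower bounds use the standard bandit argument of Auer et al. (2002), in the following form.

**Lemma B.1.** *Consider a set of arms that includes $n\ge2$ candidates, and let $\theta$ be a uniformly random candidate. Pulling arm $k$ returns an independent sample from $P_k$ if $k\ne\theta$, and from $P_k'$ if $k=\theta$. Suppose that $\mathrm{KL}(P_k\|P'_k)\le\gamma$ for every candidate and that $\gamma\ell\le n/8$. Then in $\ell$ rounds, every algorithm pulls arms other than $\theta$ at least $\ell/4$ times in expectation.*

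*Proof.* Let $x_k$ be the expected number of pulls of $k$ when every arm $j$ returns samples from $P_j$. By the chain rule and Pinsker's inequality, the expected number of pulls of $k$ given $\theta=k$ is at most $x_k+\ell\sqrt{\gamma x_k/2}$. Since $\sum_kx_k\le\ell$, the average over the candidates is at most

$$\ell/n+\ell\sqrt{\gamma\ell/(2n)}\le3\ell/4.\qquad∎$$

*Proof of Theorem 1.1(a).* If $\Delta_T>1/2$, use $R_T\le3HT$. Otherwise put $\Delta=2\Delta_T$. Then $\mathrm{rk}(\Delta)<\Delta^2T$, $N(\Delta)\le N(\Delta_T)$ and $1/\Delta\le\sqrt T$. Apply Theorem 1.2. ∎

For the remaining parts, put

$$\Delta=\Delta_T/2,\qquad\delta=\Delta/4,\qquad d=\max(2,\lceil\Delta^2T\rceil)\le T.$$

Monotonicity of the rank gives $\mathrm{rk}(\Delta)\ge\Delta^2T$. We also have $\mathrm{rk}(\Delta)\ge2$. This follows from the previous inequality if $\Delta>T^{-1/2}$, and from the assumption in (b) otherwise. So there are $u_k$, $z_k$ and $g_k$, for $0\le k<d$, satisfying (1) and (7).

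Let $o_k=(z_k,1-g_k)$. Given a hidden index $\theta$, let $\xi_k\in\{-1,1\}$ denote a fresh random sign with mean $\delta\,\mathbf 1[k\ne\theta]$. The KL divergence of a sign with mean $\delta$ from a fair sign is at most $\delta^2$.

*Proof of Theorem 1.1(b).* First let $H=1$, and draw $\theta$ uniformly from $\{0,\dots,d-1\}$. Every set $\mathcal P_1(z)$ contains the deterministic cost $u_\theta(z)$. The set $\mathcal P_1(z_k)$ also contains the law of $g_k+\xi_k$, whose mean is at most $u_\theta(z_k)$ by (1). Thus $Q_1=u_\theta$, and the instance is realizable.

The adversary always offers $A=\{o_0,\dots,o_{d-1}\}$ and always uses the noisy law. We have $V_1(A)=1$, while option $o_k$ costs $1+\delta\,\mathbf 1[k\ne\theta]$ in expectation. Since $\delta^2T\le d/16$, Lemma B.1 shows that the regret averaged over $\theta$ is at least $\delta T/4=\Delta_TT/32$.

For $H>1$, make this the last leg, so that $A_H=A$. Give each earlier leg the menu $A_h=\{(z_0,0)\}$, and fix any $f\in\mathcal F$. On leg $h<H$, let option $z$ lead to $A_{h+1}$ at the deterministic cost $f(z)-V_{h+1}(A_{h+1})\in[-1,1]$. Then $Q_h=f$. These legs do not depend on $\theta$ and do not change the regret. ∎

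*Proof of Theorem 1.1(c).* Let $H=\lfloor\log_2d\rfloor$. Draw $\theta$ uniformly from $\{0,\dots,2^H-1\}$, and write $\theta_h=\theta\bmod2^h$. Define

$$q_h=\min\Big(u_{\theta_h},\ \delta+\min_ju_j\Big).$$

This function lies in $\mathcal F+\mathbb R$ and has values in $[0,2]$. By (1),

$$q_h(z_k)=g_k+\delta\,\mathbf 1[k\ne\theta_h].$$

The first menu is $\{o_0,o_1\}$. We define the transitions backward in $h$ and verify that $Q_h=q_h$.

- On leg $H$, an option $z_k$ with $k<2^H$ costs $g_k+\xi_k$. Its mean is $q_H(z_k)$.
- On leg $h<H$, an option $z_k$ with $k<2^h$ costs $g_k-1$ and leads to the menu $\{o_k,o_{k+2^h}\}$. That menu has value $1+\delta\,\mathbf 1[k\ne\theta_h]$, so $Q_h(z_k)=q_h(z_k)$.
- Any other option $z$ is never offered on leg $h$. Let it lead to $A'=\{(z_0,0)\}$ at the cost $q_h(z)-V_{h+1}(A')\in[-2,2]$.

The instance is stochastic and realizable. A trip amounts to choosing $k<2^H$ and observing $\xi_k$, and it has regret $\delta\,\mathbf 1[k\ne\theta]$. Since $\delta^2T\le d/16\le2^H/8$, Lemma B.1 again gives average regret at least $\Delta_TT/32$. ∎

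## C PROOF OF THEOREM 1.5(b)

We build a network in which $J$ successive departure times each pose a new bandit problem with $J$ arms.

**Parameters.** Put $\lambda=\log_2T$. Let $M=2^\mu$ be the largest power of two that is at most $m/(2\lambda)$. Let $K$ be the largest power of two with $\lambda MK^2\le\sqrt T$. Set

$$J=MK=2^\nu,\qquad S=2KJ,\qquad\delta=\frac{J}{6\sqrt T}.$$

Since $\lambda M\le T^{1/7}$, we have $K\ge T^{5/28}/2$. For large $T$, it follows that

$$K\ge\max(M,8),\quad\nu+1\le\lambda,\quad S\le\sqrt T,\quad\delta(\nu+1)K\le1,\quad J\ge\frac{\sqrt m\,T^{1/4}}{4\lambda}.\tag{8}$$

**The graph.** There are stages $0,\dots,\nu$, each with $M$ vertices. Each vertex before stage $\nu$ has two outgoing edges, labeled by a bit $b$.

- For $i\le\mu$, the vertices of stage $i$ are the pairs $(u,r)$ with $0\le u<2^i$ and $0\le r<M/2^i$. For $i<\mu$, edge $b$ leads to $(u+b2^i,\lfloor r/2\rfloor)$ and has delay $0$.
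- For $i\ge\mu$, the vertices are $u=0,\dots,M-1$, where $u$ is identified with $(u,0)$ at stage $\mu$. For $\mu\le i<\nu$, edge $b$ leads to vertex $u$ of the next stage and has delay $b2^{i-\mu}J$.
- Each vertex of stage $\nu$ has one final edge to the destination.

The graph has $M(2\nu+1)\le m$ edges, and its paths have at most $\nu+1\le\lambda$ edges.

**The requests.** For $1\le j\le J$, request $j$ starts at the vertex $(0,\lfloor(j-1)/K\rfloor)$ of stage $0$ at tick $j$. Phase $j$ consists of $\ell=\lfloor T/J\rfloor$ copies of request $j$. The phases are run in the order $J,J-1,\dots,1$, and any remaining trips repeat request $1$.

A *route* is a number $k=\sum_{i<\nu}b_i2^i$, whose bits specify the edges taken. Put $k_i=k\bmod2^i$ and $y_i=\lfloor k_i/M\rfloor$. Consider a car with request $j$ that follows route $k$ and suffers only the delays above.

- At stage $i\le\mu$, it is at vertex $(k_i,\lfloor(j-1)/(2^iK)\rfloor)$ at tick $j$.
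- At stage $i\ge\mu$, it is at vertex $k_\mu$ at tick $j+Jy_i$.

We call these the *regular* ticks of a vertex. They form an interval. A vertex of stage $i$ together with a regular tick determines $(k_i,j)$.

**The travel times.** Call a bijection $\pi:\{1,\dots,J\}\to\{0,\dots,J-1\}$ *balanced* if it takes every residue modulo $M$ on each window $\{aM+1,\dots,aM+M\}$. Fix such a $\pi$. Let $n_i(k,j)$ count the indices $j'\le j$ for which the lowest bit where $\pi(j')$ and $k$ differ is bit $i$. This count depends on $k$ only through $k_{i+1}$.

At a regular tick, define the *risk* of the edge taken at stage $i$ to be

$$\begin{cases}
n_i(k,j)-\frac K2\big\lfloor\frac{j-1}{2^iK}\big\rfloor,&i<\mu,\\[4pt]
n_i(k,j)+y_i\,J/2^{i+1}+(1-b_i)K/2,&\mu\le i<\nu,\\[4pt]
y_\nu+\mathbf 1[\pi^{-1}(k)<j],&i=\nu.
\end{cases}$$

At any other tick, use the risk at the nearest regular tick.

A car entering a non-final edge at tick $x$ *passes* with probability $e^{-\delta\cdot\text{risk}}$, and then leaves at tick $\min(S,x+\text{delay})$. On a final edge it passes with probability $\frac12e^{-\delta\cdot\text{risk}}$, and then leaves at tick $\max(x,S/2)$. A car that does not pass leaves at tick $S$.

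We first check that this is a legal instance.

**Lemma C.1.** *On every edge, the risk lies in $[0,K]$ and is nondecreasing in the tick. Consequently, the network is FIFO.*

*Proof.* The count $n_i(k,j)$ is the number of values $\pi(1),\dots,\pi(j)$ in one residue class modulo $2^{i+1}$. It is nondecreasing in $j$ and lies in $[0,J/2^{i+1}]$.

Let $i<\mu$. The regular ticks of $(u,r)$ satisfy $r2^iK<j\le(r+1)2^iK$. Both endpoints are multiples of $M$, and $2^{i+1}$ divides $M$. By balance, the counts at these endpoints are $rK/2$ and $(r+1)K/2$. So the risk is nondecreasing and lies in $[0,K/2]$.

Let $\mu\le i<\nu$. Regular ticks are ordered lexicographically by $(y_i,j)$. Increasing $y_i$ by one adds $J/2^{i+1}$, which offsets any decrease in $n_i$. Since $y_i<2^{i-\mu}$, the risk is at most $2^{i-\mu}J/2^{i+1}+K/2=K$.

On a final edge, increasing $y_\nu$ by one likewise offsets any decrease in the indicator, and $y_\nu\le K-1$.

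On every edge, then, a later entry makes tick $S$ at least as likely and does not make the other outcome earlier. This gives the FIFO condition. ∎

Once a car fails to pass, its later choices affect neither its cost nor what it learns. An adaptive policy for one trip is therefore just a choice of route. The next lemma identifies the best one.

**Lemma C.2.** *For request $j$, the expected cost of every route $k\ne\pi(j)$ exceeds that of route $\pi(j)$ by at least $\delta/(4e)$.*

*Proof.* Each $j'\le j$ with $\pi(j')\ne k$ is counted in exactly one $n_i(k,j)$. Hence

$$\sum_{i<\nu}n_i(k,j)+\mathbf 1[\pi^{-1}(k)<j]=j-\mathbf 1[k=\pi(j)].$$

For $\mu\le l<\nu$, the coefficient of $b_l$ in $\sum_{i=\mu}^{\nu-1}y_iJ/2^{i+1}+y_\nu$ is

$$2^{l-\mu}\Big(\sum_{i=l+1}^{\nu-1}2^{\nu-i-1}+1\Big)=2^{\nu-\mu-1}=K/2.$$

This cancels the coefficient of $b_l$ in $(1-b_l)K/2$. The total risk of route $k$ is therefore $\Phi_j-\mathbf 1[k=\pi(j)]$, where $\Phi_j$ does not depend on $k$. Lemma C.1 and (8) give $\delta\Phi_j\le1$.

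A car that passes every edge arrives at tick $S/2$, and any other car arrives at tick $S$. The expected cost is thus $1-\frac14e^{-\delta\cdot(\text{total risk})}$. The gap is

$$\tfrac14e^{-\delta\Phi_j}(e^\delta-1)\ge\delta/(4e).\qquad∎$$

We finish by showing that earlier phases give little help with the current one.

*Proof of Theorem 1.5(b).* Draw $\pi$ uniformly among balanced bijections. Fix a phase $j=aM+r$ with $1\le r\le M$, and condition on $\pi(j+1),\dots,\pi(J)$.

These values determine the set $\pi(\{1,\dots,j'\})$ for every $j'\ge j$. They therefore determine all risks met in earlier phases, so the history is conditionally independent of $\pi(j)$. They also determine all risks met in phase $j$, except for the indicator on the final edge. Among the routes not yet used by $\pi$, this indicator is $0$ for $\pi(j)$ and $1$ for the others.

The current window has $r$ residues left, and each of them has $a+1$ unused routes. By symmetry, $\pi(j)$ is uniform on these $r(a+1)$ candidates. At least $J/4$ phases have $r>M/2$ and $a+1>K/2$. Each such phase has more than $J/4\ge2$ candidates.

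A candidate passes its final edge with some probability $p'\le1/2$ if it equals $\pi(j)$, and with probability $p=p'e^{-\delta}$ otherwise. The KL divergence in Lemma B.1 is thus at most

$$\frac{(p'-p)^2}{p'(1-p')}\le\delta^2.$$

Since $\delta^2\ell\le J/36$, the lemma applies in each of these phases. Every trip has nonnegative expected regret, so Lemma C.2 shows that the regret averaged over $\pi$ is at least

$$\frac J4\cdot\frac\ell4\cdot\frac{\delta}{4e}=\Omega\big(J\sqrt T\big).$$

By (8), this is $\Omega(\sqrt m\,T^{3/4}/\log T)$, and some fixed $\pi$ attains it. ∎
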